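# Causal bounds from local identifiability and the removal lemma

Claude

*Autonomous unpublished manuscript*

## Summary

Pearl (1995) showed that a causal effect may be nonidentifiable although every mechanism along the way is identifiable. We ask how much such local identifiability does guarantee, when the treatments are continuous or have arbitrarily many levels and all other observed variables are discrete. If the treatments have a bounded joint density, a configuration of the discrete variables observed with probability $\varepsilon$ retains a probability bounded away from zero when the treatments are randomised. The main results concern the size of this bound. It is at least a power of $\varepsilon$ in all locally identifying diagrams with a given treatment subdiagram if and only if that subdiagram is a chain graph. In one six-variable diagram with independent uniform treatments, the best bound is the triangle removal function of extremal graph theory, up to a rescaling of $\varepsilon$ and a factor of order $\varepsilon^3$. Szemerédi's theorem on arithmetic progressions is a special case of the general bound. For a single treatment we obtain a tail bound whose exact exponent is determined by the shortest confounding path from the treatment to a child.

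*Some key words:* Causal diagram; Chain graph; Continuous treatment; Partial identification; Removal lemma.

## 1. Introduction

A diagram can identify each of its mechanisms and still fail to identify their combined effect. An example is the bow-less diagram in Fig. 5(c) of Pearl (1995),

$$X\to Z_1\to Y\leftarrow Z_2,\qquad X\leftrightarrow Z_2\leftrightarrow Z_1, \tag{1}$$

where $\leftrightarrow$ denotes a confounding arc. The effect of each variable's parents on that variable is identifiable, but $\mathrm{pr}(z_1,z_2\mid\check x)$ and $\mathrm{pr}(y\mid\check x)$ are not. Identification theory thus gives the same verdict on (1) as on the bow-pattern $X\to Y$, $X\leftrightarrow Y$.

The two diagrams nevertheless differ greatly. Let $X$ be a continuous dose, and suppose we wish to predict a trial in which the observed doses are reassigned at random. Under the bow-pattern the data place no restriction on the response. In (1), let $Z_1$ and $Z_2$ be binary and jointly independent of $X$, with probability $1/4$ in each cell. The margins of the trial are identifiable, which confines each cell to $[0,1/2]$. The exact range, derived in § 3·1, is $[1/8,3/8]$. No smoothness or monotonicity is needed.

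This paper studies how strong such guarantees are. With all observed variables other than the treatments discrete, the conclusions are as follows.

(a) For one treatment, the exact exponent of a tail bound can be read from the shortest confounding path between the treatment and a child.

(b) For several treatments with bounded joint density, local identifiability yields a positive bound that does not depend on the numbers of treatment levels.

(c) This bound is a power law, however the discrete variables are attached in a locally identifying diagram, exactly when the treatments form a chain graph.

(d) After two outcomes are added to (1), and its first three variables are taken as treatments, finding the order of the best bound is equivalent, up to a polynomial factor and rescaling, to the triangle removal problem of Ruzsa & Szemerédi (1978).

Section 2 defines the models and reviews earlier bounds. Section 3 treats (a), § 4 treats (b), and § 5 gives the main results, (c) and (d). The longer proofs are in the Appendix.

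## 2. Local identifiability and bounds

### 2·1. *Diagrams and models*

The observed variables consist of treatments $X=(X_1,\ldots,X_m)$, listed in an order consistent with the arrows, and a set $Z$ of discrete variables with at least two values each. As in Pearl (1995, §§ 2·2, 5·2), each observed variable is a measurable function of its observed and hidden parents in an acyclic diagram $G$. The hidden variables $U$ are exogenous and mutually independent, and include a disturbance for each observed variable. They may be taken uniform on $[0,1]$, and any one of them may carry several independent components.

We keep the hidden nodes in $G$. Two observed nodes with a common hidden parent are joined by an *arc*. The *districts* of a set $S$ of observed nodes are its connected components under the arcs with both ends in $S$. The *treatment subdiagram* consists of the treatments, their hidden parents, and the arrows among these nodes.

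Treatments take values in $[0,1]$, and $\lambda$ denotes the uniform distribution on a cube of any dimension. A treatment with $q$ levels is represented by $q$ equal subintervals, with the position inside the subinterval supplied by its disturbance and ignored by its children.

### 2·2. *Local identifiability*

DEFINITION 1 (*Locally identifying diagram*). *A set $S$ of two or more observed nodes is a C-tree if it forms a single district and exactly one of its nodes has no child in $S$. A diagram is locally identifying if it contains no C-tree.*

The bow-pattern is the smallest C-tree. By Shpitser & Pearl (2006), absence of C-trees is equivalent to identifiability of $\mathrm{pr}(v_i\mid\check{pa}_i)$ for every observed variable, these being the nonparametric counterparts of the structural coefficients. Shpitser, Evans & Richardson (2018) call such diagrams arid. Only the graphical condition is used below.

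### 2·3. *The quantity to be bounded*

Fix a configuration $z$ of all the discrete variables and write

$$\theta(x)=\mathrm{pr}(z\mid\check x).$$

Lower bounds for $\theta$ give lower bounds for the effect on any subset of $Z$ by summation, and upper bounds by taking complements. The value of $\theta$ at a single dose of probability zero is unrestricted, so we consider sets of doses.

DEFINITION 2 (*Floor*). *The floor $\Lambda_G(\varepsilon)$ is the infimum of $\int\theta(x)\,dx$ over all models for $G$ in which $X$ is uniform on $[0,1]^m$ and $\mathrm{pr}(z)\geq\varepsilon$.*

The observational study in this definition looks like a factorial experiment. The floor is the least probability that $z$ could have if that experiment were actually performed.

For discrete treatments, every diagram gives $\theta(x)\geq\mathrm{pr}(x,z)$ (Manski, 1990). Finkelstein & Shpitser (2020) refine this inequality, and Duarte et al. (2024) compute sharp bounds by polynomial programming for given finite ranges. The elementary bound vanishes as the levels multiply, and a computation for given ranges does not describe that limit. Gunsilius (2019) shows that the testable implications of an instrument likewise disappear for a continuous treatment. Bounds for continuous treatments have therefore usually relied on added assumptions, such as sensitivity models (Dalal & Tchetgen Tchetgen, 2025) or Lipschitz conditions (Zhang, 2026).

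The bounds below come from independence of the hidden variables. In that respect they resemble the network inequalities of Renou et al. (2019), which restrict observed distributions.

## 3. A single treatment

### 3·1. *The bow-less example*

In (1), let $Z_1$ and $Z_2$ be binary with observed cell probabilities $p_{ab}>0$. Let $p^*_{ab}$ be the cell probabilities when $X$ is drawn from its observed distribution independently of $U$. Write $U'$ for the hidden parent shared by $Z_1$ and $Z_2$, and $t_{ab}=\mathrm{pr}(Z_1=a,Z_2=b\mid U')$.

Given $U'$, randomisation makes $Z_1$ and $Z_2$ independent and leaves their margins unchanged. Hence

$$p^*_{11}-p_{11}=E\{(t_{11}+t_{10})(t_{11}+t_{01})-t_{11}\}=E(t_{10}t_{01}-t_{11}t_{00}).$$

Now $st\leq st/(s+t)$ when $s+t\leq1$, and the right-hand side is concave in $(s,t)$. Jensen's inequality gives

$$-\frac{p_{11}p_{00}}{p_{11}+p_{00}}\leq p^*_{11}-p_{11}\leq\frac{p_{10}p_{01}}{p_{10}+p_{01}}. \tag{2}$$

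Every value in (2) occurs in a model with $X$ uniform and independent of $(Z_1,Z_2)$. Let $X$ equal the hidden variable $U''$ that it shares with $Z_2$. With probabilities $p_{10}$ and $p_{01}$, let $U'$ dictate the cells $(1,0)$ and $(0,1)$. Otherwise let it supply a uniform shift $\omega$, and put

$$Z_1=1\{(X+\omega)\bmod1<s\},\qquad Z_2=1\{(U''+\omega)\bmod1<s\},$$

where $s=p_{11}/(p_{11}+p_{00})$. This attains the lower limit. Relabelling $Z_2$ gives the upper limit, and mixing the two models through $U'$ gives the values between.

### 3·2. *The length of the confounding path*

For a general diagram with one treatment, let $k$ be the least number of intermediate nodes on a path of arcs from $X$ to a child of $X$. Put $k=\infty$ if there is no such path. A bow-pattern at $X$ has $k=0$, and (1) has $k=1$. The case $k=\infty$ is the condition of Tian & Pearl (2002) for identifying $\theta$.

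THEOREM 1. *Let $m=1$. In every model, for every $0<\delta<1$,*

$$\mathrm{pr}\{Z=z,\ \theta(X)\leq\delta\}\leq\delta^{k/(k+1)}, \tag{3}$$

*the exponent being $1$ if $k=\infty$. In every diagram with finite $k$, and for each integer $q\geq2$, some model attains equality at $\delta=q^{-k-1}$.*

Thus, in the absence of a bow-pattern at $X$, a configuration is rarely seen at doses that would rarely produce it.

To obtain equality, place independent uniform $q$-valued variables $R_0,\ldots,R_k$ on the arcs of a shortest path, and let $X$ have level $R_0$. Let the $j$th intermediate node take its value in $z$ exactly when $R_{j-1}=R_j$, and let the child do so exactly when $X$ has level $R_k$. Hold all other nodes at their values in $z$. Then $\mathrm{pr}(z)=q^{-k}$ and $\theta(x)=q^{-k-1}$ for all $x$. The inequality is proved in the Appendix.

## 4. Several treatments

### 4·1. *Preliminary notation*

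A *view* is a set $e$ of treatments and hidden variables. Let $A(e)$ be the set of treatments in $e$, and $N(e)$ the set of treatments with a hidden parent in $e$. The view $e_c$ of a discrete node $c$ consists of its treatment parents and its hidden parents.

DEFINITION 3 (*Safe view*). *A view $e$ is unsafe if there is a nonempty set $S$ of treatments, called a witness, such that:* (i) *every node of $S$ has a directed path within $S$, possibly of length zero, to $A(e)$; and* (ii) *every district of $S$ meets $N(e)$. Otherwise $e$ is safe.*

A set $S$ is a witness for $e_c$ exactly when $S\cup\{c\}$ is a C-tree whose childless node is $c$. This has two consequences. First, in a locally identifying diagram every $e_c$ is safe. Secondly, adding childless discrete nodes with safe views to a locally identifying treatment subdiagram gives a locally identifying diagram. The view $e_0=X$ is always safe.

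For $S\subseteq X$, let $\Pi_S$ be the following distribution of $(X,U)$. The hidden variables and the treatments outside $S$ are independent and uniform. The treatments in $S$ obey their equations, with any discrete parents held at $z$. In particular $\Pi_\varnothing=\lambda$. Write $D$ for Kullback–Leibler divergence, and $\nu_e$ for the margin of a distribution $\nu$ on $e$.

### 4·2. *A general bound*

The first step is a quantitative form of local identifiability.

LEMMA 1. *If $D(\nu\,\|\,\Pi_X)\leq L$ and $D(\nu_X\,\|\,\lambda)\leq L$, then $D(\nu_e\,\|\,\lambda)\leq(m+1)L$ for every safe view $e$.*

Taking $\nu=\Pi_X$ and $L=0$ shows that, if $X$ is uniform and no treatment has a discrete parent, then the variables in any safe view are independent and uniform. In that case each discrete node receives treatments and hidden inputs with the same distribution in the study as in the trial. The joint distribution of all the inputs may still be entirely different. The next theorem passes from the separate views to their conjunction.

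THEOREM 2. *Let $G$ be locally identifying. Suppose that $X$ has density at most $K$ on $[0,1]^m$, and that $\mathrm{pr}(X\in B,\ Z=z)\geq\varepsilon>0$. Then*

$$\int_B\theta(x)\,dx\geq\delta, \tag{4}$$

*where $\delta>0$ depends only on $G$ and $\varepsilon/K$. In particular, $\Lambda_G(\varepsilon)>0$.*

The proof, given in the Appendix, uses the hypergraph removal lemma. The following example shows why a tool of such strength appears.

### 4·3. *Arithmetic progressions: An example*

Let $d\geq2$. Take the chain $X_1\to\cdots\to X_{d+1}$, with a hidden variable $R$ shared by $X_1$ and $X_{d+1}$, and a hidden parent $W_j$ of $X_j$ for each $j\leq d$. Add binary outcomes $Y_0,\ldots,Y_d$. The parents of $Y_0$ are all the $W_i$. For $j\geq1$, the parents of $Y_j$ are $X_{d+1}$ and all $W_i$ with $i\neq j$.

This diagram is locally identifying. The only arc among the treatments joins $X_1$ and $X_{d+1}$, and these do not form a C-tree. The view of $Y_0$ contains no treatment and so is safe. For $j\geq1$, a witness must by (i) be a final segment of the chain. Condition (ii), applied to the district of $X_{d+1}$, forces it to be the whole chain, and then the district of $X_j$ violates (ii).

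Let $R$ and the $W_j$ be uniform on the integers modulo $q$, and put

$$X_1=W_1+R,\qquad X_j=X_{j-1}+W_j\quad(2\leq j\leq d),\qquad X_{d+1}=X_d-R.$$

This transformation is invertible, so the treatments are independent and uniform. For any set $\Gamma$ of residues, put

$$Y_j=1\{a+jg\in\Gamma\},\qquad a=\sum_i iW_i,\qquad g=X_{d+1}-\sum_iW_i.$$

The equation for $Y_j$ respects the diagram, since $W_j$ cancels from $a+jg$.

Take $z=(1,\ldots,1)$. In the observational study $g=0$, so $\mathrm{pr}(z)$ is the density of $\Gamma$. In the trial $a$ and $g$ are independent and uniform, so $\int\theta$ is the density of $(d+1)$-term arithmetic progressions in $\Gamma$.

Theorem 2 for this diagram therefore implies the theorem of Szemerédi (1975). This is not a new proof of that theorem, since the linear forms are the standard ones for deducing it from a removal lemma (Frankl & Rödl, 2002). It shows that the causal statement is at least as deep.

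## 5. Graphical tests for a power law

### 5·1. *General*

Say that $G$ *obeys a power law* with exponent $C$ if (4) holds with $\delta=(\varepsilon/K)^C$.

Call a treatment subdiagram a *chain graph* if it has no cycle of arrows and arcs that contains an arrow and has all its arrows pointing the same way round. These are the multivariate regression graphs of Cox & Wermuth (1993). The treatments fall into successive blocks, with arcs only within blocks and arrows only from earlier to later blocks.

An equivalent condition is that

$$\text{every nonempty }S\subseteq X\text{ has a district none of whose nodes has a child in }S. \tag{5}$$

Indeed, the nodes of a forbidden cycle violate (5). Conversely, if $S$ violates (5), we can repeatedly cross a district by arcs and leave along an arrow. Eventually an arrow repeats, and a shortest return route from its head to its tail completes a forbidden cycle.

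THEOREM 3. *Let $H$ be a locally identifying diagram with $m$ treatments, $h$ hidden variables and no other nodes.*

(i) *If $H$ is a chain graph, every locally identifying $G$ with treatment subdiagram $H$ obeys a power law with exponent $2^h(m+1)$.*

(ii) *If $H$ is not a chain graph, three binary outcomes can be added so that the resulting $G$ is locally identifying and*

$$0<\Lambda_G(\varepsilon)\leq\varepsilon^{\,c\log(1/\varepsilon)} \tag{6}$$

*for all sufficiently small $\varepsilon$, where $c>0$ is an absolute constant.*

With at most two treatments, every locally identifying diagram therefore obeys a power law. With three treatments there are exactly two exceptional patterns of arrows and arcs, and both appear in Pearl (1995). One is the front-door diagram, his Fig. 3. The other is (1) with $Y$ removed.

### 5·2. *Diagrams that obey a power law*

Part (i) of Theorem 3 is proved in the Appendix. Its exponent does not depend on the number of discrete variables. A second sufficient condition leaves the treatment subdiagram unrestricted.

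THEOREM 4. *Let $G$ be locally identifying, and suppose that each hidden parent of a treatment has at most one discrete child. Then $G$ obeys a power law with exponent $(|Z|+1)(m+1)$.*

This covers every locally identifying diagram in which each hidden variable has at most two children.

### 5·3. *Diagrams that obey no power law*

We now prove part (ii) of Theorem 3. The equations adapt the parity models of Shpitser & Pearl (2006), and the use of progression-free sets follows Ruzsa & Szemerédi (1978).

*Step* 1: *find a minimal unsafe view.* Let $W_j$ be the disturbance of $X_j$ in $H$. Take a set violating (5). Form the view containing $X_j$ for each node with no child in that set, and $W_j$ for each of its other nodes. This view is unsafe. Let $e$ be a minimal unsafe subset, with witness $S$, and write $A=A(e)$ and $N=N(e)$.

The sets $A$ and $N$ are nonempty and disjoint, and by minimality both lie in $S$. If both were singletons, $S$ would be a C-tree. Hence $|e|\geq3$.

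*Step* 2: *impose a hidden linear relation.* Work modulo $q$. Choose a forest of arcs spanning $S$ in which each tree contains exactly one node of $N$, taken as its root. At a root $j$, let $R_j$ be a uniform residue carried by $W_j$. At any other node $j$, let $R_j$ be a uniform residue carried by the first arc towards the root. All these residues are independent. Let $I_j$ be $R_j$ minus the sum of the $R_i$ over the immediate successors of $j$ in its tree.

Each node of $S\setminus A$ selects a child in $S$ that is one step nearer to $A$. Put

$$X_j=I_j+\sum_{i\text{ selecting }j}X_i\qquad(j\in S),$$

and let the other treatments be independent and uniform. The maps from $R$ to $I$ and from $I$ to $X_S$ are triangular with unit diagonal, so $X$ is uniform. Moreover,

$$\sum_{j\in A}X_j=\sum_{j\in S}I_j=\sum_{j\in N}R_j. \tag{7}$$

*Step* 3: *attach the outcomes.* Divide $e$ into three nonempty parts. Let $\alpha$, $\beta$ and $\gamma$ be the sums, over these parts, of the terms $X_j$ $(j\in A)$ and $-R_j$ $(j\in N)$. Let the three outcomes indicate whether

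$$\beta+2\gamma,\qquad\gamma-\alpha,\qquad-\beta-2\alpha \tag{8}$$

belong to a set $\Gamma$. Each outcome has only two of the parts as parents. Its view is safe by the minimality of $e$, so $G$ is locally identifying.

The terms in (8) form a progression with difference $-(\alpha+\beta+\gamma)$. In the study this difference is zero by (7), and $\beta+2\gamma$ is uniform by Lemma 1. Thus $\mathrm{pr}(1,1,1)=|\Gamma|/q$. In the trial, the first term and the difference are independent and uniform.

By Behrend (1946), there is an absolute constant $b$ such that, for all large $q$, the integers in $[0,q/2)$ contain a set $\Gamma$ with no nonconstant three-term progression and with $|\Gamma|\geq q\exp\{-b(\log q)^{1/2}\}$. Such a set also has no nonconstant progression modulo $q$. Therefore $\int\theta=|\Gamma|/q^2\leq1/q$. Taking $q=\lfloor\exp\{b^{-2}\log^2(1/\varepsilon)\}\rfloor$ gives the upper bound in (6), and Theorem 2 gives the lower bound.

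Flipping each outcome with a small probability makes the observed distribution positive, and changes both probabilities arbitrarily little. The phenomenon is thus not due to zeros in the data.

### 5·4. *The triangle removal function as a causal bound*

Rename $(X,Z_1,Z_2,Y)$ in (1) as $(X_1,X_2,X_3,Y_1)$ and regard the first three as treatments. Add two outcomes and one hidden variable $W$, to obtain the diagram $G_\triangle$:

$$\begin{gathered}X_1\to X_2\to Y_1\leftarrow X_3,\qquad X_1\leftrightarrow X_3\leftrightarrow X_2,\\ X_2\to Y_2,\qquad X_3\to Y_3,\qquad W\to X_1,\ Y_2,\ Y_3.\end{gathered}$$

The outcomes are binary and $z=(1,1,1)$. The treatments contain no C-tree, and the views $\{X_2,X_3\}$, $\{X_2,W\}$ and $\{X_3,W\}$ are safe. Hence $G_\triangle$ is locally identifying.

Consider tripartite graphs with $n$ vertices in each part that cannot be made triangle-free by deleting fewer than $\eta n^2$ edges. The *triangle removal function* $\rho(\eta)$ is the infimum, over all $n$ and all such graphs, of the number of triangles divided by $n^3$.

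THEOREM 5. *For $0<\varepsilon\leq1/12$,*

$$(\varepsilon/2)^3\,\rho(\varepsilon/4)\leq\Lambda_{G_\triangle}(\varepsilon)\leq\rho(12\varepsilon).$$

Estimates therefore transfer in both directions. For instance, Fox (2011) bounds $1/\rho(\eta)$ by a tower of twos of height $O\{\log(1/\eta)\}$, and the same follows for $1/\Lambda_{G_\triangle}$. Conversely, any lower bound on this causal effect that depends only on $\varepsilon$ is a quantitative triangle removal lemma.

Pearl (1995, § 5·2) replaces hidden variables by confounding arcs, which loses nothing for identification. That it can lose inequality constraints is known (Evans, 2016). Here it loses the order of magnitude of the bound. Replacing $W$ by three hidden variables, one for each pair of its children, leaves every arc of $G_\triangle$ unchanged, and Theorem 4 then gives a power law. The floor of $G_\triangle$ itself decays faster than every power, because $\rho$ does (Ruzsa & Szemerédi, 1978).

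## 6. Discussion

The first limitation of these results is that the bounds depend on the probability of a full configuration of the discrete variables. Some such dependence is unavoidable. In (1), take many independent copies of the lower extreme model of § 3·1 with $p_{ab}=1/4$, coding the vector of doses as one treatment. Let $Y$ indicate that $Z_1$ and $Z_2$ agree in more than $3/8$ of the copies. The chance of agreement is $1/2$ in the study and $1/4$ in the trial. Hence the probability of $Y=1$ tends to one in the study and to zero in the trial.

Secondly, Theorem 3 classifies treatment subdiagrams by the worst way of attaching outcomes. It is analogous to the theorem of Alon (2002) that a graph has a polynomial removal bound exactly when it is bipartite. It does not classify individual diagrams, since Theorem 4 shows that a subdiagram that is not a chain graph also has attachments obeying a power law. That classification remains open, as do the best exponents in Theorems 3 and 4.

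Finally, the floor is the best bound that uses only $\mathrm{pr}(z)$ and the uniformity of the treatments. A particular observed distribution may support a better one, and sampling variability has been ignored. Inequalities (2) and (3) can be applied directly, whereas the constant supplied by the proof of Theorem 2 is too small for numerical use. Theorem 5 shows that any substantial improvement for $G_\triangle$ would also be an improvement in the triangle removal lemma.

## Appendix

We use the chain rule and the data-processing inequality for divergence and mutual information on standard Borel spaces (Gray, 2011). Data processing, applied to the indicator of a set $F$, gives

$$\nu(F)=1\ \Rightarrow\ \lambda(F)\geq e^{-D(\nu\|\lambda)}, \tag{A1}$$

$$\nu(F)\log\{1/\lambda(F)\}\leq D(\nu\,\|\,\lambda)+\log2. \tag{A2}$$

Applying (A1) to a distribution assembled from conditional distributions is a standard device for graph inequalities; see Kopparty & Rossman (2011).

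### *Proof of Theorem* 1

The case $k=0$ is trivial. Let $k\geq1$ be finite. We use only the fact that every child of $X$ is at least $k+1$ arcs from $X$, so the case $k=\infty$ follows by taking a limit.

Measure distance from $X$ along arcs. The level of a hidden variable is the least distance of any of its children, truncated at $k$. Let $U^j$ collect the hidden variables of level $j$. With discrete parents held at $z$, the equations have the following form:

* the treatment is a function of $U^0$;
* a node at distance $j$, where $1\leq j\leq k$, is a function of $(U^{j-1},U^j)$;
* every other node is a function of $(U^k,X)$.

Let the event in (3) have probability $e^{-\ell}>0$, and let $\nu$ be the distribution conditional on it, so that $D(\nu_U\,\|\,\lambda)=\ell$. With information computed under $\nu$, put

$$a=\sum_{j=0}^kD(\nu_{U^j}\,\|\,\lambda),\qquad J_j=I(U^{j-1};U^j)\quad(1\leq j\leq k),\qquad J_0=I(U^k;U^0).$$

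Expand $\ell$ by the chain rule, going round the cycle $U^0,\ldots,U^k$ and starting at $U^i$. This gives $\ell\geq a+\sum_{j\neq i}J_j$. Summing over $i$ yields

$$\sum_{j=0}^kJ_j\leq(1+1/k)(\ell-a).$$

Now form the Markov chain $X,U^k,U^{k-1},\ldots,U^0$ whose consecutive pairs are distributed as under $\nu$. For $\nu$-almost every $x$, the conditional distribution of $U$ in this chain is concentrated on those $u$ that yield $z$ when $X$ is set to $x$. That set has measure $\theta(x)$. Apply (A1), average over $x$, and note that $I(X;U^k)\leq J_0$ because $X$ is a function of $U^0$. We obtain

$$\log(1/\delta)\leq E_\nu\{-\log\theta(X)\}\leq a+I(X;U^k)+\sum_{j=1}^kJ_j\leq(1+1/k)\ell,$$

which is (3). □

### *Proof of Lemma* 1

The two reductions below parallel the district and ancestor steps of the identification algorithm (Tian & Pearl, 2002; Shpitser & Pearl, 2006). We first bound the cost of a district step.

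LEMMA A1. *Let $T$ be a district of $S\subseteq X$, with hidden parents $U_T$. Obtain $\nu'$ from $\nu$ by replacing $U_T$ with fresh independent uniform variables. Then*

$$D(\nu'\,\|\,\Pi_{S\setminus T})\leq D(\nu\,\|\,\Pi_S)+D(\nu_X\,\|\,\lambda).$$

*Proof.* Let $U'$ denote the other hidden variables. No member of $U_T$ has a child in $S\setminus T$. Hence $U_T$ is uniform and independent of $(U',X)$ under both $\nu'$ and $\Pi_{S\setminus T}$. The left-hand side is thus the divergence of $\nu$ from $\Pi_{S\setminus T}$ on $(U',X)$. We compare it with the divergence of $\nu$ from $\Pi_S$ on the same coordinates, which is at most $D(\nu\,\|\,\Pi_S)$.

Expand both by the chain rule in the order $U',X_1,\ldots,X_m$. The terms agree except for $X_j\in T$. For such a node, the conditional distribution given $(U',X_{<j})$ is $\lambda$ under $\Pi_{S\setminus T}$.

Under $\Pi_S$ it is a kernel $\kappa_j(\cdot\mid x_{<j})$ free of $u'$. To see this, apply the separation test of Lauritzen et al. (1990) to the diagram of $\Pi_S$, restricted to $U$ and $X_{\leq j}$. After moralising and deleting $X_{<j}$, the node $X_j$ is adjacent only to members of $U_T$. No edge joins $U_T$ to $U'$, since every child of $U_T$ in $S$ lies in $T$.

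For any kernel $\kappa$ depending only on $x_{<j}$,

$$E_\nu D\{\nu(X_j\mid U',X_{<j})\,\|\,\kappa\}=I_\nu(X_j;U'\mid X_{<j})+E_\nu D\{\nu(X_j\mid X_{<j})\,\|\,\kappa\}.$$

Changing $\kappa_j$ to $\lambda$ therefore increases the $j$th term by at most $E_\nu D\{\nu(X_j\mid X_{<j})\,\|\,\lambda\}$. These quantities sum to at most $D(\nu_X\,\|\,\lambda)$. □

To prove Lemma 1, begin with $S=X$. As long as $S$ is nonempty, it fails one of the conditions in Definition 3.

If (ii) fails, apply Lemma A1 to a district $T$ that misses $N(e)$. The margins on $e$ and on $X$ are unchanged, and the divergence rises by at most $L$.

If (i) fails, let $T$ be the set of nodes of $S$ with no directed path within $S$ to $A(e)$. Replace these treatments by fresh uniform variables. Since $T$ has no child in $S\setminus T$, this operation carries $\Pi_S$ to $\Pi_{S\setminus T}$. It also preserves $\lambda$ on $X$, so neither divergence rises. The margin on $e$ is unchanged because $T$ misses $A(e)$.

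In either case replace $S$ by $S\setminus T$. After at most $m$ steps we have a distribution with margin $\nu_e$ and divergence at most $(m+1)L$ from $\Pi_\varnothing=\lambda$. Taking margins completes the proof. □

### *Proof of Theorem* 2

Let $\nu$ be the distribution of $(X,U)$ given the event $\{X\in B,\ Z=z\}$, and put $L=\log(K/\varepsilon)$. On this event the treatments satisfy their equations with discrete parents at $z$. Thus $\nu$ has density at most $1/\varepsilon$ relative to $\Pi_X$, while $\nu_X$ has density at most $K/\varepsilon$. As $K\geq1$, the hypotheses of Lemma 1 hold.

Put $F_0=\{(x,u):x\in B\}$. For $c\in Z$, let $F_c$ be the set of $(x,u)$ at which the equation for $c$, with discrete parents at $z$, returns $z_c$. Each of these $r=|Z|+1$ sets depends only on the corresponding safe view. Their intersection $F$ satisfies

$$\nu(F)=1,\qquad\lambda(F)=\int_B\theta(x)\,dx. \tag{A3}$$

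We use the hypergraph removal lemma (Rödl & Skokan, 2004; Nagle, Rödl & Schacht, 2006; Gowers, 2007) in the form of Tao (2006, Theorem 1.13).

> For every finite index set and every $\eta>0$ there is $\delta>0$ with the following property. In any product of nonempty finite sets with that index set and the uniform measure, let sets $F_s$ depend on distinct coordinate sets $e_s$ of a common size, and let $\bigcap F_s$ have measure at most $\delta$. Then there are sets $F'_s$, depending only on $e_s$, such that $\bigcap F'_s$ is empty and each $F_s\setminus F'_s$ has measure at most $\eta$.

Adding one-point coordinates removes the requirement that the $e_s$ be distinct and of equal size. The statement extends to measurable subsets of a cube, with $\delta/2$ and $2\eta$ in place of $\delta$ and $\eta$. For this, approximate each of the $r$ sets to within $\min\{\eta,\delta/(2r)\}$ by a union of grid cells in its own coordinates.

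Apply the extended statement with a tolerance $\eta$ for which $\log(1/\eta)>r\{(m+1)L+\log2\}$. If $\lambda(F)$ were at most the corresponding $\delta$, then Lemma 1 and (A2) would give $\nu(F_s\setminus F'_s)<1/r$ for each $s$. These $r$ sets cover $F$, contradicting (A3). □

### *Proof of Theorem* 3(i)

Retain $\nu$, $L$ and $F$. By (A1) and (A3), it suffices to find a distribution that has the same margins as $\nu$ on $e_0$ and on every $e_c$, and has divergence at most $2^h(m+1)L$ from $\lambda$. We build it by repeated doubling, the entropy form of the Cauchy–Schwarz argument for box norms (Gowers, 2007).

Suppose that $\xi$ has the required margins and that $D(\xi\,\|\,\Pi_S)\leq a$, where $S$ is a nonempty union of districts of $X$. Initially $\xi=\nu$, $S=X$ and $a=L$. By (5), choose a district $T$ of $S$ whose nodes have no children in $S$. Let its hidden parents be $U_1,\ldots,U_t$.

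Let $\omega$ denote all coordinates other than $U_1$ and its children in $S$. Those children lie in $T$ and so have no children in $S$. Under $\Pi_S$, therefore, $U_1$ is independent of $\omega$, and its children in $S$ are functions of $(U_1,\omega)$. Hence

$$D(\xi\,\|\,\Pi_S)=D\{\xi_\omega\,\|\,(\Pi_S)_\omega\}+E_\xi D\{\xi(U_1\mid\omega)\,\|\,\lambda\}. \tag{A4}$$

Enlarge the model by a hidden variable $U_1^*$, which the treatments read in place of $U_1$. Draw $\omega$ from $\xi$, draw $U_1$ and $U_1^*$ independently from $\xi(U_1\mid\omega)$, and compute the children from $(U_1^*,\omega)$. The divergence of this distribution from the enlarged $\Pi_S$ is (A4) with its second term doubled, and so is at most $2a$.

The required margins are preserved. A view omitting $U_1$ keeps its margin because $\omega$, $U_1^*$ and the children have the old joint distribution. A safe view containing $U_1$ contains no treatment child of $U_1$, since that child alone would be a witness. It therefore lies within $(\omega,U_1)$, whose distribution is unchanged.

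Repeat the construction for $U_2,\ldots,U_t$ in the successively enlarged models. The divergence is then at most $2^ta$. The set $T$ is still a district of $S$, and its hidden parents are now the starred variables, which belong to none of the views. Apply Lemma A1 and discard the starred variables. The result has the required margins and divergence at most $2^ta+L$ from $\Pi_{S\setminus T}$.

There are at most $m$ districts, and their sets of hidden parents are disjoint. When $S$ becomes empty the divergence is thus at most $2^h(m+1)L$. □

### *Proof of Theorem* 4

Retain $\nu$, $L$ and $F$. Let $R$ be the set of hidden variables with no treatment child, and let $Q_c$ be the set of hidden parents of $c\in Z$ outside $R$. By hypothesis the $Q_c$ are disjoint. Adding $R$ to a view changes neither $A$ nor $N$, so $X\cup R$ and each $e_c\cup R$ are safe.

Draw $(X,R)$ from $\nu$. Then draw the $Q_c$ independently from $\nu\{Q_c\mid A(e_c),R\}$, and let the remaining hidden variables be independent and uniform. The resulting distribution agrees with $\nu$ on $e_0$ and on every $e_c$, so it is concentrated on $F$. By the chain rule and Lemma 1, its divergence from $\lambda$ is at most

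$$D(\nu_{X\cup R}\,\|\,\lambda)+\sum_{c\in Z}D(\nu_{e_c\cup R}\,\|\,\lambda)\leq(|Z|+1)(m+1)L.$$

Now use (A1) and (A3). □

### *Proof of Theorem* 5

(i) *Lower bound.* Take a model with $X$ uniform and $\mathrm{pr}(z)\geq\varepsilon$. By Lemma 1, each pair from $(W,X_2,X_3)$ is uniform on the unit square. Integrating out the disturbances of the outcomes gives success probabilities $g_1(x_2,x_3)$, $g_2(x_2,w)$ and $g_3(x_3,w)$.

Let $F_i=\{g_i\geq\varepsilon/2\}$ and $F=F_1\cap F_2\cap F_3$. Since $E(g_1g_2g_3)\geq\varepsilon$, and the product is below $\varepsilon/2$ outside $F$, we have $\mathrm{pr}(F)\geq\varepsilon/2$. Also $\int\theta\geq(\varepsilon/2)^3\lambda(F)$.

Approximate each $F_i$ to within measure $\gamma<\varepsilon/12$ by a union of grid squares of side $1/n$. These squares are the edges of a tripartite graph. Suppose that deleting fewer than $\varepsilon n^2/4$ edges destroyed all its triangles. Then $F$ would be covered by the approximation errors and the deleted squares. Because each pair of coordinates is uniform, this would give $\mathrm{pr}(F)\leq3\gamma+\varepsilon/4<\varepsilon/2$, a contradiction.

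The graph therefore has at least $\rho(\varepsilon/4)n^3$ triangles, and $\lambda(F)\geq\rho(\varepsilon/4)-3\gamma$. Let $\gamma$ tend to zero.

(ii) *Upper bound.* Take any graph in the definition of $\rho(12\varepsilon)$. A maximal family of edge-disjoint triangles has at least $4\varepsilon n^2$ members, since deleting their edges destroys every triangle. This family is a partial Latin square of order $n$. Every such square embeds in a Latin square of order $q=2n$ (Evans, 1960).

Write the triples of that Latin square as $(w,x_2,x_3)$ with $x_2=\ell_w(x_3)$. Each $\ell_w$ is a permutation of $\{1,\ldots,q\}$, as is $w\mapsto\ell_w^{-1}(x_2)$ for each $x_2$.

Let $W$ be uniform on $\{1,\ldots,q\}$. Let the arc $X_1\leftrightarrow X_3$ carry a uniform random permutation $\sigma$ of this set, and let $X_2\leftrightarrow X_3$ carry a uniform element $J$. Give $X_1$ one level for each permutation, and put

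$$X_1=\ell_W\circ\sigma,\qquad X_2=X_1(J),\qquad X_3=\sigma(J).$$

The variables $(X_1,W,J)$ are independent and uniform, and hence so are $(X_1,W,X_2)$. Since $X_3=\ell_W^{-1}(X_2)$, the three treatments are independent and uniform. Moreover, $(W,X_2,X_3)$ is uniform on the $q^2$ triples of the Latin square.

Let each outcome indicate whether its two parents form an edge of the original graph. Then $\mathrm{pr}(z)\geq4\varepsilon n^2/q^2=\varepsilon$. In the trial, $W$, $X_2$ and $X_3$ are independent, so $\int\theta$ is the number of triangles divided by $q^3$. Taking the infimum over graphs gives $\Lambda_{G_\triangle}(\varepsilon)\leq\rho(12\varepsilon)$. □
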